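# A short proof of the asymptotic size of multi-sample maximum-type tests for high-dimensional mean vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**
Wu and Hu (2024) showed that two maximum-type bootstrap tests for the equality of a fixed number of $p$-dimensional mean vectors have asymptotically exact size, whatever the covariance structure. They assume that the standardized coordinates have either bounded moments of order $r\ge4$, with $p=O(n^{r/2-1}N^{-\delta})$ for some $\delta>0$, or exponential-type tails of order $\gamma\ge1/2$, with $\log(pN)=o(n^{1/7})$. Here $n$ is the smallest and $N$ the total sample size. We give a short, self-contained proof under the same assumptions. A single Lindeberg replacement treats the statistic together with two bootstrap replicates. It needs neither a Gaussian comparison inequality nor consistency of the sample covariance matrices. Their theorems on power and screening follow in a few more lines.

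**Keywords** Multi-sample test · High dimension · Multiplier bootstrap · Lindeberg method

## 1 Introduction

Gene expression and imaging studies routinely compare several populations on thousands of variables. The variables are often strongly correlated, and their correlations may differ between populations. Such data call for tests whose validity does not depend on the covariance structure.

Consider $K\ge2$ independent samples, with $K$ fixed. The $i$th consists of i.i.d. vectors $\boldsymbol X_{ij}=(X_{ij1},\dots,X_{ijp})'$, $j=1,\dots,n_i$, with mean $\boldsymbol\mu_i$ and covariance matrix $\boldsymbol\Sigma_i$. The diagonal entries $\sigma_{il}^2$ of $\boldsymbol\Sigma_i$ are positive, and the matrices are otherwise arbitrary. The problem is to test

$$H_0:\boldsymbol\mu_1=\dots=\boldsymbol\mu_K\quad\text{against}\quad H_1:\text{the means are not all equal}.\tag{1}$$

For $K=2$, Bai and Saranadasa (1996) and Chen and Qin (2010) used sums of squares, and Hu et al. (2017) treated several samples with unequal covariance matrices. Chang et al. (2017) avoided structural assumptions in the two-sample case by calibrating maximum-type statistics with a parametric bootstrap. Wu and Hu (2024) extended this method to (1). Their main result, Theorem 1, states that the tests have asymptotic size $\alpha$.

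Their proof imports four results: the Gaussian approximation theorem and the Gaussian comparison inequality of Chernozhukov et al. (2013), the anti-concentration inequality of Chernozhukov et al. (2015), and the entrywise bounds for sample covariance matrices of Chang et al. (2017). This is the standard scheme, surveyed by Chernozhukov et al. (2023). Lopes and Masini (2026), Chernozhukov et al. (2026) and He and Cheng (2026) have since obtained much sharper approximation rates by more elaborate arguments.

We shorten the scheme in two ways.

* **The bootstrap needs no separate analysis.** Give each observation the weight vector $(1,w^{(1)},w^{(2)})'$, where $w^{(1)},w^{(2)}$ are independent standard normal variables. This vector has second moment matrix $\boldsymbol I_3$. One unconditional Gaussian approximation therefore shows that the statistic and two bootstrap replicates are asymptotically i.i.d., which suffices for the size. Gaussian comparison and the estimation of covariances between coordinates drop out.
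* **The Gaussian approximation reduces to a one-variable Taylor inequality.** This inequality (Lemma 2) holds for increments of every size. The replacement argument thus needs no truncation or recentering of the summands and no bounds on arrays of third partial derivatives.

The devices we combine are known. The two-replicate criterion goes back to Hoeffding (1952), and Bücher and Kojadinovic (2019) developed it for bootstrapping statistics that have a weak limit. Chatterjee (2005) used Lindeberg replacement with the log-sum-exp function. Our smooth indicator and the stability of its weights come from Chernozhukov et al. (2013), and Deng and Zhang (2020) used such stability within a Lindeberg argument. Lemma 3 is the inequality of Nazarov (2003) in the form used by Chernozhukov et al. (2017). We prove it by the integration by parts of Chernozhukov and Koike (2026), keeping a term that they discard, so that no passage to a limit is needed.

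Section 2 describes the tests, Sect. 3 states the results, and Sect. 4 discusses their scope. The Appendix contains the proofs.

**Notation.** Put $n=\min_i n_i$, $N=\sum_i n_i$ and $L=\log(pN)$. Limits are taken as $n\to\infty$. The dimension and the distributions may vary with $n$, while $\alpha\in(0,1)$ is fixed. We write $|\cdot|_\infty$ for the maximum norm, and $\Phi,\phi$ for the standard normal distribution function and density. Inequalities between vectors, and the addition of a scalar to a vector, are coordinatewise. Constants $C$ depend only on $K$ and the constants in the moment conditions.

## 2 Methodology

### 2.1 Test statistics and critical values

Let $a=(k,m,l)$ range over the $d=K(K-1)p$ triples consisting of an ordered pair of distinct groups and a coordinate. Let $\bar{\boldsymbol X}_i$ be the sample mean and $\hat{\boldsymbol\Sigma}_i$ the sample covariance matrix with divisor $n_i$, whose diagonal entries are $\hat\sigma_{il}^2$. Set

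$$\Delta_a=\bar X_{kl}-\bar X_{ml},\qquad s_a^2=\frac{\sigma_{kl}^2}{n_k}+\frac{\sigma_{ml}^2}{n_m},\qquad \hat s_a^2=\frac{\hat\sigma_{kl}^2}{n_k}+\frac{\hat\sigma_{ml}^2}{n_m}.$$

Each difference occurs with both signs, so the non-studentized and studentized statistics of Wu and Hu are

$$T_{ns}=\max_a\sqrt{\frac{n_kn_m}{n_k+n_m}}\,\Delta_a,\qquad T_s=\max_a\frac{\Delta_a}{\hat s_a}.$$

We read $1/\hat s_a$ as $0$ if $\hat s_a=0$. By Lemma 1, this convention does not affect any limit.

The parametric bootstrap keeps $\hat s_a$ fixed and replaces the sample means by conditionally independent $N(\boldsymbol 0,\hat{\boldsymbol\Sigma}_i/n_i)$ vectors. Two conditionally independent replicates are given by

$$\bar{\boldsymbol X}_i^{(b)}=\frac1{n_i}\sum_{j=1}^{n_i}w_{ij}^{(b)}(\boldsymbol X_{ij}-\bar{\boldsymbol X}_i),\qquad \Delta_a^{(b)}=\bar X_{kl}^{(b)}-\bar X_{ml}^{(b)},\qquad b=1,2,$$

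where the $w_{ij}^{(b)}$ are i.i.d. $N(0,1)$ and independent of the data $\mathcal X$. Put $\Delta_a^{(0)}=\Delta_a$. To treat $\nu\in\{ns,s\}$ at once, define

$$(\lambda_a,\rho_a)=\begin{cases}\big(s_a\sqrt{n_kn_m/(n_k+n_m)},\ 1\big),&\nu=ns,\\ \big(1,\ s_a/\hat s_a\big),&\nu=s,\end{cases}$$

and

$$V_a^{(b)}=\rho_a\Delta_a^{(b)}/s_a,\qquad T_\nu^{(b)}=\max_a\lambda_aV_a^{(b)},\qquad b=0,1,2.\tag{2}$$

The $\lambda_a$ are positive and deterministic, and $T_\nu^{(0)}=T_\nu$. The test rejects when $T_\nu>c_{\nu,\alpha}$, where

$$c_{\nu,\alpha}=\inf\{t:P(T_\nu^{(1)}\ge t\mid\mathcal X)\le\alpha\}.\tag{3}$$

### 2.2 Tests with screening

Screening retains coordinate $l$ if $\Delta_a/\hat s_a>\theta$ for some $a=(k,m,l)$. The maxima defining the statistic and its critical value are then restricted to the retained coordinates. If none is retained, $H_0$ is not rejected. We allow any deterministic threshold with $0\le\theta-\sqrt{2\log p}=O(1)$, which includes that of Wu and Hu.

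## 3 Theoretical properties

Let $\boldsymbol U_{ij}$ have coordinates $U_{ijl}=(X_{ijl}-\mu_{il})/\sigma_{il}$. We use two moment conditions, with constants that do not depend on $n$.

**(A.1)** $\max_{i,l}E|U_{i1l}|^r\le C_1$ for some $r\ge4$.

**(A.2)** $\max_{i,l}E\exp(C_2|U_{i1l}|^\gamma)\le C_3$ for some $C_2>0$ and $0<\gamma\le2$.

They are paired with growth conditions as follows.

(i) (A.1) holds and $p=O(n^{r/2-1}N^{-\delta})$ for some $\delta>0$.

(ii) (A.2) holds with $\gamma\ge1/2$, and $L=o(n^{1/7})$.

(iii) (A.2) holds and $L=o(n^{\gamma/(3\gamma+2)})$.

Note that (ii) implies (iii), and that (i) implies $L=O(\log n)$.

**Remark 1** Wu and Hu state (A.1) and (A.2) for the uncentered variables $X_{ijl}/\sigma_{il}$. Either of their conditions bounds $|\mu_{il}|/\sigma_{il}$, and so implies ours with other constants.

Define $\boldsymbol\zeta_{ij}\in\mathbb R^d$ by

$$\zeta_{ija}=\{\mathbf 1(i=k)-\mathbf 1(i=m)\}\frac{\sigma_{il}U_{ijl}}{n_is_a},\qquad\text{so that}\quad|\zeta_{ija}|\le\frac{|U_{ijl}|}{\sqrt{n_i}}.\tag{4}$$

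With $\boldsymbol w_{ij}=(1,w_{ij}^{(1)},w_{ij}^{(2)})'$, put

$$\boldsymbol S=(\boldsymbol S^{(0)},\boldsymbol S^{(1)},\boldsymbol S^{(2)})=\sum_{i,j}\boldsymbol w_{ij}\otimes\boldsymbol\zeta_{ij}\in\mathbb R^{3d}.$$

Then $S_a^{(0)}=(\Delta_a-E\Delta_a)/s_a$ has unit variance. Let $\boldsymbol Z=(\boldsymbol Z^{(0)},\boldsymbol Z^{(1)},\boldsymbol Z^{(2)})$ consist of three independent $N(\boldsymbol 0,\operatorname{cov}\boldsymbol S^{(0)})$ vectors.

**Proposition 1** *Assume* (i) *or* (ii). *If the random vector $\boldsymbol V$ satisfies $|\boldsymbol V-\boldsymbol S|_\infty=o_p(L^{-1/2})$, then*

$$\sup_{\boldsymbol y\in\mathbb R^{3d}}|P(\boldsymbol V\le\boldsymbol y)-P(\boldsymbol Z\le\boldsymbol y)|\to0.$$

This yields the main theorem.

**Theorem 1** (Wu and Hu 2024, Theorem 1) *Assume* (i) *or* (ii). *Then, for $\nu\in\{ns,s\}$,*

$$P_{H_0}(T_\nu>c_{\nu,\alpha})\to\alpha.$$

For completeness, we also derive the results on screening and power.

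**Theorem 2** *Let $p\to\infty$ and $\nu\in\{ns,s\}$.*

(a) *Under $H_0$ and either* (i) *or* (ii), *the screened test rejects with probability tending to $0$.*

(b) *Assume* (i) *or* (iii), *and*

$$\frac{\max_a(\lambda_aE\Delta_a/s_a)}{\max_a\lambda_a}-\sqrt{2\log p}\to\infty.\tag{5}$$

*Then the test, with or without screening, rejects with probability tending to $1$.*

**Remark 2** Part (a) implies Theorem 3 of Wu and Hu, which bounds the limiting size by $\alpha$. Part (b) implies their Theorems 2 and 4. Indeed, their signal conditions concern every pair of groups, and give (5) when applied to a pair at which $\max_a\lambda_a$ is attained.

## 4 Conclusion and discussion

The size theorem follows from one unconditional Gaussian approximation and a second moment calculation. The only sample quantities that must be estimated consistently are the marginal means and variances. The proof covers both statistics and every fixed $K$. It needs no bounds on the variances, and it restricts the sample sizes only through (i) or (ii).

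The argument is asymptotic. We do not reprove the finite-sample bound through which Wu and Hu reach Theorem 1 (their Proposition 1). That bound also allows other covariance estimators, whereas their four theorems, like ours, concern the sample covariance matrices.

## A. Appendix

We use three textbook facts (see, e.g., Boucheron et al. 2013).

* *Bernstein's inequality.* The average of $k$ i.i.d. variables with variance at most $v$ and absolute value at most $B$ is within $\sqrt{2vt/k}+Bt/k$ of its mean with probability at least $1-2e^{-t}$.
* *Gaussian integration by parts.* If $\boldsymbol Z\sim N(\boldsymbol 0,\boldsymbol\Gamma)$, and $H$ is smooth and bounded with bounded gradient, then $EZ_aH(\boldsymbol Z)=\sum_b\Gamma_{ab}E\partial_bH(\boldsymbol Z)$.
* *Gaussian maxima.* If $\boldsymbol Z$ has $q$ standard normal coordinates, then $E|\boldsymbol Z|_\infty\le\sqrt{2\log(2q)}$.

**Lemma 1** *Assume* (i) *or* (iii), *and put $\tau_i=n_i^{1/2}L^{-3/2}$ and $\bar U_{il}=n_i^{-1}\sum_jU_{ijl}$. For each fixed $\varepsilon>0$,*

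$$\sum_in_iP(|\boldsymbol U_{i1}|_\infty>\varepsilon\tau_i)\to0.\tag{6}$$

*Moreover,*

$$\max_{i,l}|\bar U_{il}|+\max_a|\hat s_a/s_a-1|=o_p(1/L).\tag{7}$$

*Proof* Use a union bound and Markov's inequality. Under (i), the sum in (6) is $O(pn^{1-r/2}L^{3r/2})=O(N^{-\delta}L^{3r/2})\to0$. Under (iii), it is at most $C_3\exp\{L-C_2(\varepsilon\min_i\tau_i)^\gamma\}$, which tends to zero because $\min_i\tau_i^\gamma/L\to\infty$.

In both cases $EU_{ijl}^4\le C$ and $L^4=o(n)$, so eventually $\tau_i\ge1$. For $\kappa=1,2$, the variable $U_{ijl}^\kappa\mathbf 1(|U_{ijl}|\le\tau_i)$ is bounded by $\tau_i^2$, has variance at most $C$, and has mean within $C\tau_i^{-2}$ of $EU_{ijl}^\kappa$. By (6), all these indicators equal one with probability tending to one. Apply Bernstein's inequality with $t=L$ to the $2Kp$ averages over $j$. With probability at least $1-4K/N-o(1)$,

$$\max_{i,l,\kappa}\Big|\frac1{n_i}\sum_jU_{ijl}^\kappa-EU_{i1l}^\kappa\Big|\le C\Big(\sqrt{\frac Ln}+\frac1{L^2}+\frac{L^3}n\Big)=o(1/L).$$

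Finally, $\hat\sigma_{il}^2/\sigma_{il}^2=n_i^{-1}\sum_jU_{ijl}^2-\bar U_{il}^2$, and $\hat s_a^2/s_a^2$ is a convex combination of two such ratios. □

Put $q=3d$, and take $n$ large enough that $L\ge\max(1,\log q)$. For vectors in $\mathbb R^q$, the index $a$ runs over all $q$ coordinates. Fix a smooth $g:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\boldsymbol x\in\mathbb R^q$, define

$$f(\boldsymbol x)=\log\sum_ae^{x_a},\qquad\pi_a(\boldsymbol x)=e^{x_a-f(\boldsymbol x)},\qquad h(\boldsymbol x)=g\{f(\boldsymbol x)/L\}.$$

The weights $\pi_a$ sum to one, $\partial_af=\pi_a$, and $\partial_b\pi_a=\pi_a\{\mathbf 1(a=b)-\pi_b\}$. Since $\max_ax_a\le f(\boldsymbol x)\le\max_ax_a+L$,

$$\mathbf 1(\boldsymbol x\le-L)\le h(\boldsymbol x)\le\mathbf 1(\boldsymbol x\le L).\tag{8}$$

**Lemma 2** *Let $R(\boldsymbol x,\boldsymbol v)=h(\boldsymbol x+\boldsymbol v)-h(\boldsymbol x)-\boldsymbol v'\nabla h(\boldsymbol x)-\frac12\boldsymbol v'\nabla^2h(\boldsymbol x)\boldsymbol v$. For all $\boldsymbol x,\boldsymbol v\in\mathbb R^q$ and $u\ge0$,*

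$$|R(\boldsymbol x,\boldsymbol v)|\le\frac{Ce^{2u}}L\sum_a\pi_a(\boldsymbol x)|v_a|^3+C\,\mathbf 1(|\boldsymbol v|_\infty>u).$$

*Proof* Put $M_t=\sum_a\pi_a(\boldsymbol x+t\boldsymbol v)|v_a|^3$. The first three derivatives of $t\mapsto f(\boldsymbol x+t\boldsymbol v)$ are the mean, variance and third central moment of the values $v_a$ under the weights $\pi_a(\boldsymbol x+t\boldsymbol v)$. Their absolute values are therefore at most $M_t^{1/3}$, $M_t^{2/3}$ and $8M_t$. As $L\ge1$, the chain rule gives

$$\Big|\frac{d^k}{dt^k}h(\boldsymbol x+t\boldsymbol v)\Big|\le\frac CLM_t^{k/3},\qquad k=1,2,3.$$

If $|\boldsymbol v|_\infty\le u$, then $\pi_a(\boldsymbol x+t\boldsymbol v)\le e^{2u}\pi_a(\boldsymbol x)$ for $0\le t\le1$, and Taylor's theorem gives $|R|\le Ce^{2u}M_0/L$. Otherwise, bound the terms of $R$ separately:

$$|R|\le1+\frac CL\big(M_0^{1/3}+M_0^{2/3}\big)\le C+\frac CLM_0.\qquad\square$$

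**Lemma 3** *If $\boldsymbol Z\sim N(\boldsymbol 0,\boldsymbol\Gamma)$ in $\mathbb R^q$ has unit variances, then for all $\boldsymbol y\in\mathbb R^q$ and $\eta>0$,*

$$P(\boldsymbol Z\le\boldsymbol y+\eta)-P(\boldsymbol Z\le\boldsymbol y-\eta)\le C\eta\sqrt L.$$

*Proof* Evaluate $f$ and $\boldsymbol\pi$ at $L(\boldsymbol Z-\boldsymbol y)/\eta$. The left side is at most $P(|f|\le2L)$. Put $Q=\boldsymbol\pi'\boldsymbol\Gamma\boldsymbol\pi\in[0,1]$. Integration by parts gives

$$2\eta\sqrt L\ge\eta E|\boldsymbol Z|_\infty\ge\eta E\{\Phi(f/L)\,\boldsymbol\pi'\boldsymbol Z\}=E\{\phi(f/L)\,Q+L\,\Phi(f/L)(1-Q)\}.$$

The last integrand is nonnegative, and it is at least $\min\{\phi(2),\Phi(-2)\}$ when $|f|\le2L$. □

### A.1 Proof of Proposition 1

Fix $\varepsilon>0$, and set $\eta=\varepsilon L^{-1/2}$ and $\beta=L/\eta=L^{3/2}/\varepsilon$. The vectors $\boldsymbol Y_{ij}=\boldsymbol w_{ij}\otimes\boldsymbol\zeta_{ij}$ are independent and centered. Since $E\boldsymbol w_{ij}\boldsymbol w_{ij}'=\boldsymbol I_3$, their covariance matrices are $\boldsymbol I_3\otimes\operatorname{cov}\boldsymbol\zeta_{ij}$. Take centered Gaussian vectors $\boldsymbol G_{ij}$ with these covariance matrices, independent of each other and of everything else. Their sum has the law of $\boldsymbol Z$.

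In $Eh\{\beta(\boldsymbol S-\boldsymbol y)\}$, replace the $\boldsymbol Y_{ij}$ by the $\boldsymbol G_{ij}$ one at a time. The first two moments agree, so step $(i,j)$ changes the expectation by

$$ER(\boldsymbol x,\beta\boldsymbol G_{ij})-ER(\boldsymbol x,\beta\boldsymbol Y_{ij}).$$

Here $\boldsymbol x$ is formed from $\boldsymbol y$ and the other $N-1$ summands, and is independent of $(\boldsymbol w_{ij},\boldsymbol\zeta_{ij},\boldsymbol G_{ij})$.

For $\boldsymbol Y_{ij}$, apply Lemma 2 with $u=|\boldsymbol w_{ij}|_\infty$. This variable is independent of $\boldsymbol\zeta_{ij}$ and satisfies $E(u^3e^{2u})\le C$. The event $|\beta\boldsymbol Y_{ij}|_\infty>u$ is exactly the event $\beta|\boldsymbol\zeta_{ij}|_\infty>1$. Since the weights $\pi_a(\boldsymbol x)$ sum to one, independence and (4) give

$$E|R(\boldsymbol x,\beta\boldsymbol Y_{ij})|\le\frac{C\beta^3}{Ln_i^{3/2}}+CP(|\boldsymbol U_{i1}|_\infty>\varepsilon\tau_i).$$

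The coordinates of $\boldsymbol G_{ij}$ have variance at most $1/n_i$, so Lemma 2 with $u=1$ gives

$$E|R(\boldsymbol x,\beta\boldsymbol G_{ij})|\le\frac{C\beta^3}{Ln_i^{3/2}}+Cq\,e^{-n/(2\beta^2)}.$$

Summing over $(i,j)$ and using $qN\le Ce^L$, we obtain

$$\begin{aligned}&\sup_{\boldsymbol y}\big|Eh\{\beta(\boldsymbol S-\boldsymbol y)\}-Eh\{\beta(\boldsymbol Z-\boldsymbol y)\}\big|\\&\qquad\le\frac C{\varepsilon^3}\sqrt{\frac{L^7}n}+C\sum_in_iP(|\boldsymbol U_{i1}|_\infty>\varepsilon\tau_i)+C\exp\Big(L-\frac{\varepsilon^2n}{2L^3}\Big)\to0,\end{aligned}\tag{9}$$

by (6) and $L^7=o(n)$.

Now $P(|\boldsymbol V-\boldsymbol S|_\infty>\eta)\to0$. Hence (8) and (9) give, uniformly in $\boldsymbol y$,

$$\begin{aligned}P(\boldsymbol V\le\boldsymbol y)&\le Eh\{\beta(\boldsymbol S-\boldsymbol y-2\eta)\}+o(1)\le P(\boldsymbol Z\le\boldsymbol y+3\eta)+o(1),\\P(\boldsymbol V\le\boldsymbol y)&\ge Eh\{\beta(\boldsymbol S-\boldsymbol y+2\eta)\}-o(1)\ge P(\boldsymbol Z\le\boldsymbol y-3\eta)-o(1).\end{aligned}$$

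By Lemma 3, both Gaussian probabilities are within $C\varepsilon$ of $P(\boldsymbol Z\le\boldsymbol y)$. Let $n\to\infty$ and then $\varepsilon\to0$. □

### A.2 Proof of Theorem 1

We first check that Proposition 1 applies to the vector $\boldsymbol V=(V_a^{(b)})$ in (2). Under $H_0$ we have $\Delta_a/s_a=S_a^{(0)}$. For $b=1,2$, the definition (4) and the bound (7) give

$$\max_a\big|\Delta_a^{(b)}/s_a-S_a^{(b)}\big|\le\sum_i\Big|n_i^{-1/2}\sum_jw_{ij}^{(b)}\Big|\max_l|\bar U_{il}|=o_p(1/L).$$

Every coordinate of $\boldsymbol S$ occurs with both signs, so Proposition 1, applied to $\boldsymbol S$ itself, shows that $|\boldsymbol S|_\infty=O_p(\sqrt L)$. Also $\max_a|\rho_a-1|=o_p(1/L)$ by (7). Thus $|\boldsymbol V-\boldsymbol S|_\infty=o_p(L^{-1/2})$.

Let $F(t)=P(\max_a\lambda_aZ_a^{(0)}\le t)$. This function depends on $n$. It is continuous, because a maximum of finitely many atomless variables is atomless. The event $T_\nu^{(b)}\le t_b$ means that $V_a^{(b)}\le t_b/\lambda_a$ for all $a$. Proposition 1 therefore yields

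$$P\big(T_\nu\le t_0,\ T_\nu^{(1)}\le t_1,\ T_\nu^{(2)}\le t_2\big)=F(t_0)F(t_1)F(t_2)+o(1),\tag{10}$$

uniformly in $t_0,t_1,t_2$. By monotone limits, the value $+\infty$ is allowed too.

Put $\hat F(t)=P(T_\nu^{(1)}\le t\mid\mathcal X)$. The two replicates are conditionally i.i.d., so (10) gives, uniformly in $t$,

$$E\{\hat F(t)-F(t)\}^2=P(T_\nu^{(1)}\le t,\ T_\nu^{(2)}\le t)-2F(t)P(T_\nu^{(1)}\le t)+F(t)^2=o(1).$$

Fix $0<\varepsilon<\min(\alpha,1-\alpha)$, and choose deterministic $t_\pm$ with $F(t_\pm)=1-\alpha\pm\varepsilon$. With probability tending to one, $\hat F(t_-)<1-\alpha<\hat F(t_+)$, and then $t_-\le c_{\nu,\alpha}\le t_+$ by (3). Using (10) once more,

$$\alpha-\varepsilon-o(1)\le P(T_\nu>c_{\nu,\alpha})\le\alpha+\varepsilon+o(1).$$

Since $\varepsilon$ is arbitrary, the theorem follows. □

### A.3 Proof of Theorem 2

(a) Rejection requires a retained coordinate, that is, $T_s>\theta$. By (10) and $\theta\ge\sqrt{2\log p}$, this event has probability at most

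$$d\,\Phi(-\theta)+o(1)\le d\,\phi(\theta)/\theta+o(1)\le K^2/\theta+o(1)\to0.$$

(b) Put $\lambda=\max_a\lambda_a$. Given the data, $\lambda_aV_a^{(1)}$ is centered Gaussian with standard deviation $\lambda_a\rho_a\hat s_a/s_a$. A union bound and (7) give

$$c_{\nu,\alpha}/\lambda\le\{1+o_p(1/L)\}\sqrt{2\log(d/\alpha)}=\sqrt{2\log p}+O_p(1).$$

Let $a$ attain the maximum in the numerator of (5). Since $\Delta_a/s_a$ has unit variance,

$$\frac{\lambda_a}\lambda\,\frac{\Delta_a}{s_a}-\sqrt{2\log p}\to\infty\quad\text{in probability}.$$

By (7), the same holds with $\hat s_a$ in place of the displayed $s_a$. As $\lambda_a\le\lambda$, with probability tending to one both $\lambda_aV_a^{(0)}>c_{\nu,\alpha}$ and $\Delta_a/\hat s_a>\theta$. On this event the test rejects and the coordinate of $a$ is retained. Screening cannot increase the critical value, so the screened test rejects as well. □

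## References

Bai, Z. D., Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica, 6*, 311–329.

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration inequalities: A nonasymptotic theory of independence*. Oxford University Press.

Bücher, A., Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *Journal of Theoretical Probability, 32*, 1145–1165.

Chang, J., Zheng, C., Zhou, W. X., Zhou, W. (2017). Simulation-based hypothesis testing of high dimensional means under covariance heterogeneity. *Biometrics, 73*, 1300–1310.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chen, S. X., Qin, Y. L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *The Annals of Statistics, 38*, 808–835.

Chernozhukov, V., Chetverikov, D., Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *The Annals of Statistics, 41*, 2786–2819.

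Chernozhukov, V., Chetverikov, D., Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields, 162*, 47–70.

Chernozhukov, V., Chetverikov, D., Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *The Annals of Probability, 45*, 2309–2352.

Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y. (2023). High-dimensional data bootstrap. *Annual Review of Statistics and Its Application, 10*, 427–449.

Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Chernozhukov, V., Koike, Y. (2026). Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214.

Deng, H., Zhang, C. H. (2020). Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors. *The Annals of Statistics, 48*, 3643–3671.

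He, H., Cheng, G. (2026). The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *The Annals of Mathematical Statistics, 23*, 169–192.

Hu, J., Bai, Z. D., Wang, C., Wang, W. (2017). On testing the equality of high dimensional mean vectors with unequal covariance matrices. *Annals of the Institute of Statistical Mathematics, 69*, 365–387.

Lopes, M. E., Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric aspects of functional analysis*, Lecture Notes in Mathematics 1807, 169–187. Springer.

Wu, L., Hu, J. (2024). Multi-sample hypothesis testing of high-dimensional mean vectors under covariance heterogeneity. *Annals of the Institute of Statistical Mathematics, 76*, 579–615.
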